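# The Data-driven Riccati Equation for Large Gaussian Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the data-driven Riccati equation assume that the plant lies in the set $\mathcal M_\beta$ where the Riccati solution is at most $\beta^2I$. We ask which $\beta$, and how much excitation, a typical large plant requires. For plants with independent Gaussian entries and a positive limiting ratio of inputs to states, membership in $\mathcal M_\beta$ has a finite sharp threshold. This threshold and the limiting spectrum of the Riccati solution are read off from the unstable curve of an explicit planar map. For unstable plants with a small input ratio we give closed-form asymptotics. Finally, for isotropic one-step experiments with Gaussian noise, we find the exact excitation threshold for stabilization. Above it, the suitably regularized data-driven Riccati equation gives a stabilizing gain with probability tending to one. Below it, every static gain computed from the data fails with probability tending to one.

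## I. Introduction

Certainty equivalence has been central to adaptive control since the self-tuning regulator [1]. Its modern analysis rests on perturbation bounds for the Riccati equation, for example [2]–[5]. Rantzer [6] gave a particularly economical version, where the plant enters only through a number $\beta$ that bounds its Riccati solution. The dimension does not appear.

The dimension may, however, be hidden in $\beta$. The optimal cost can be exponentially large in the number of states [7], and so can the amount of data needed for stabilization [8]. This leaves open whether a fixed set $\mathcal M_\beta$ contains most large unstable plants or very few of them.

Here we answer that question exactly for Gaussian plants. The closest earlier work known to us is by Vakili and Hassibi [9], who used Stieltjes transforms to study Riccati recursions with random coefficients *redrawn at every step*. Our plant is drawn once, so the Riccati solution depends on the matrices that multiply it. Moreover, $\beta$ is determined by the largest eigenvalue, which a limiting distribution does not control. We handle the first difficulty by a freeness argument and the second by strong convergence of random matrices [10], [11].

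Our excitation threshold resembles the uncertainty threshold principle [12], which also concerns parameters redrawn at every step. Its sufficiency part uses a Frobenius norm criterion for random perturbations of a given matrix, in the spirit of [13]. Its necessity part covers every static gain, with no bound on the gain.

## II. Notation

We use $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order and $X^*$ for the adjoint. A matrix is *stable* if its spectral radius is below one. Limits of random quantities are in probability.

For a probability measure $\mu$ with compact support in $(0,\infty)$, let
$$\psi_\mu(s)=\int\frac{sx}{1-sx}\,d\mu(x).$$
This is an increasing convex bijection from $(-\infty,0]$ to $(-1,0]$. The *profile* of $\mu$ is
$$f_\mu(v)=\frac1{1+v}\int\frac{x\,d\mu(x)}{1-sx},\qquad\text{where }\psi_\mu(s)=v.$$
Thus $s=v/[(1+v)f_\mu(v)]$, and $1/f_\mu$ is Voiculescu's $S$-transform. The profile is the mean of $\mu$ reweighted by $(1-sx)^{-1}$. It is therefore nondecreasing, from the harmonic mean as $v\to-1$ to the arithmetic mean at $v=0$. It is analytic, and its restriction to any interval determines $\mu$.

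## III. A Planar Riccati Recursion

For a stabilizable plant $x_{t+1}=Ax_t+Bu_t$ with $n$ states and $m$ inputs, the minimum of $\sum_t(|x_t|^2+|u_t|^2)$ is $x_0^\top Px_0$, where
$$P=I+A^\top(P^{-1}+BB^\top)^{-1}A.\tag{1}$$
Put $\Theta=[A\;\,B]$ and $Q=I+\Theta^\top P\Theta$. Following [6], $\mathcal M_\beta$ is the set of stabilizable plants with $Q\preceq\beta^2I$.

For large Gaussian plants, (1) will reduce to a recursion in two scalars. Given $a,\alpha>0$, define $\Phi(v,f)=(v_+,f_+)$ for $v>-1$ and $f>0$ by
$$f_+=1+a^2(1+v)f,\qquad v_+=\alpha+\frac{vf_+}{f_+-1}.\tag{2}$$
This map is injective, with Jacobian determinant $f_+/f$. Its only fixed point is given by a scalar Riccati equation:
$$f_*=1+\frac{a^2f_*}{1+\alpha a^2f_*},\qquad v_*=-\alpha(f_*-1).\tag{3}$$
There the Jacobian has positive entries and determinant one. Hence the fixed point is a saddle, whose eigenvalue $\Lambda>1$ has a positive eigenvector. The quadrant $v\ge v_*$, $f\ge f_*$ is invariant under $\Phi$.

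Let $\Gamma$ be the branch of the unstable manifold in this quadrant. By the analytic unstable manifold theorem [14], it is parametrized by an injective analytic map $\gamma$ on $[0,\infty)$ with
$$\gamma(0)=(v_*,f_*),\qquad\dot\gamma\ne0,\qquad\Phi(\gamma(\theta))=\gamma(\Lambda\theta).$$
It can be traced by iterating (2) from points near the saddle.

## IV. Problem Formulation

Let the entries of $\Theta$ be independent $N(0,a^2/n)$, and let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$. By the circular law, a fraction $1-a^{-2}$ of the modes is unstable when $a>1$. The first problem is to determine when $(A,B)\in\mathcal M_\beta$.

The second problem concerns data. We observe one-step experiments
$$y_k=\Theta z_k+w_k,$$
where the state–input pairs $z_k$ are fixed in advance. The $w_k$ are $N(0,I/n)$, independent of each other and of $\Theta$. Form the correlation matrices of [6], with no forgetting and with regularization $a^{-2}I$:
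$$\Sigma=a^{-2}I+\sum_kz_kz_k^\top,\qquad\hat\Sigma=\sum_ky_kz_k^\top.$$
We assume an isotropic experiment, $\Sigma=\sigma I$, with a fixed *excitation level* $\sigma>a^{-2}$. The data-driven Riccati equation is
$$\Sigma(\hat Q-I)\Sigma=\hat\Sigma^\top\hat P\hat\Sigma,\qquad \hat P=\min_K\begin{bmatrix}I\\K\end{bmatrix}^\top\hat Q\begin{bmatrix}I\\K\end{bmatrix},\qquad\hat Q\succeq I.\tag{4}$$
It is equivalent to (1) for the estimate $\hat\Theta=\hat\Sigma\Sigma^{-1}$. Denote the minimizer by $\hat K$. We want to know when $\hat K$ stabilizes the true plant, and whether another gain could manage with less excitation.

## V. Main Results

All three theorems refer to the model of Section IV. The first shows that $\beta$ stays bounded as the dimension grows, however unstable the plant is.

**Theorem 1.** *Let $a,\alpha>0$.*

*(i) The curve $\Gamma$ reaches the line $v=0$. Until it first does so, it is the graph of the profile of a unique compactly supported probability measure $\mu$ on $[1,\infty)$. The eigenvalue distribution of $P$ converges to $\mu$, and*
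$$\tfrac1n\operatorname{tr}P\to\bar p(a,\alpha):=f_\mu(0).$$

*(ii) The function*
$$\phi(v,f)=\frac{v}{a^2(1+v)(1+\alpha+v)f}$$
*has a first stationary point along $\Gamma$. Its value $\phi_*$ there is positive, and*
$$\|Q\|\to\beta_*^2:=1+1/\phi_*.$$
*Hence $\Pr\{(A,B)\in\mathcal M_\beta\}$ tends to one if $\beta>\beta_*$ and to zero if $\beta<\beta_*$.*

*Remark 1.* Take $a=\sqrt2$ and $\alpha=0.1$, so that half the modes are unstable and there is one input per ten states. Iterating (2) gives $\bar p\approx78$ and $\beta_*\approx64$. The scalar equation (3) gives only $f_*\approx6.7$.

The next theorem gives the price of having few inputs.

**Theorem 2.** *Fix $a>1$ and put $h=\log a-\frac12(1-a^{-2})$. As $\alpha\to0$,*
$$\bar p\sim\frac{e\,(a^2-1)}{a^3\alpha}\,e^{2h/\alpha},\qquad\beta_*\sim\frac e\alpha\sqrt{2(a-a^{-1})\log a}\;e^{h/\alpha}.$$

*Remark 2.* The number $h$ is the limit of $\frac1n\sum_i\log^+|\lambda_i(A)|$. The classical bound $\det(I+B^\top PB)\ge\prod_i\max(1,|\lambda_i(A)|^2)$ therefore gives $\beta_*\ge e^{h/\alpha}$. Theorem 2 shows that Gaussian plants attain this exponent. Since deleting inputs increases $P$, it also shows that no fixed $\beta$ suffices when $a>1$ and $m/n\to0$.

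For learning, the relevant quantity turns out to be the mean eigenvalue of the Riccati solution. Let $J(K)$ be the cost of $u=Kx$ on the true plant, averaged over initial states on the unit sphere.

**Theorem 3.** *Put $\hat p=\bar p\big(\sqrt{a^2-1/\sigma},\,\alpha\big)$. Then $\frac1n\operatorname{tr}\hat P\to\hat p$, and the following hold.*

*(i) If $\sigma>\hat p$, then $A+B\hat K$ is stable with probability tending to one, and*
$$J(\hat K)\to\frac{\hat p}{1-\hat p/\sigma}.$$

*(ii) If $\sigma<\hat p$, there is $c>0$ such that, for every rule that computes a gain $K$ from the data,*
$$\Pr\Big\{\sum_i\log^+|\lambda_i(A+BK)|\ge cn\Big\}\to1.$$
*In particular, the probability that $K$ stabilizes the plant tends to zero.*

*Remark 3.* The test $\sigma>\frac1n\operatorname{tr}\hat P$ can be evaluated from the data. For $a>1$ both outcomes occur. It fails for $\sigma<1$. It succeeds for $\sigma>\bar p(a,\alpha)$, because scaling $\Theta$ down decreases $P$.

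*Remark 4.* The stability condition in [6] covers every estimation error of norm at most $\rho$, with $\rho$ of order $\beta^{-4}$. Here the error norm tends to $(1+\sqrt{1+\alpha})/\sqrt\sigma$, so that condition asks for $\sigma$ of order $\beta_*^8$. For the Gaussian errors considered here, $\sigma>\bar p$ is enough, and $\bar p\le\beta_*^2$.

## VI. Concluding Remarks

For Gaussian plants with proportionally many inputs, the assumption $(A,B)\in\mathcal M_\beta$ holds with a computable $\beta$ that does not grow with the dimension. For the experiments of Section IV, equation (4) needs no more excitation than any other method of choosing a static gain.

The equality cases $\beta=\beta_*$ and $\sigma=\hat p$ are not decided. Data from a single closed-loop trajectory are not covered either, since $\Sigma$ is then anisotropic and depends on the plant.

## References

[1] K. J. Åström and B. Wittenmark. On self-tuning regulators. *Automatica*, 9, 1973.

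[2] H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

[3] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[4] J. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. arXiv:2103.10620.

[5] R. Newton, L. Balzano and P. Seiler. A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515.

[6] A. Rantzer. Linear quadratic dual control. arXiv:2312.06014.

[7] T. Summers and J. Ruths. Performance bounds for optimal feedback control in networks. arXiv:1707.04528.

[8] A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas. Learning to control linear systems can be hard. arXiv:2205.14035.

[9] A. Vakili and B. Hassibi. A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions. *IEEE CDC*, 2008.

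[10] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 162, 2005.

[11] Z. Fan, Y. Sun and Z. Wang. Principal components in linear mixed models with general bulk. *Ann. Statist.*, 49, 2021.

[12] M. Athans, R. Ku and S. Gershwin. The uncertainty threshold principle. *IEEE Trans. Automat. Control*, 22, 1977.

[13] Y. Ahmadian, F. Fumarola and K. D. Miller. Properties of networks with partially structured and partially random connectivity. *Phys. Rev. E*, 91, 2015.

[14] X. Cabré, E. Fontich and R. de la Llave. The parameterization method for invariant manifolds I. *Indiana Univ. Math. J.*, 52, 2003.

[15] D. Voiculescu, K. Dykema and A. Nica. *Free Random Variables*. AMS, 1992.

[16] A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

[17] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

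[18] U. Haagerup and F. Larsen. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.*, 176, 2000.

[19] P. Śniady. Random regularization of Brown spectral measure. *J. Funct. Anal.*, 193, 2002.

[20] B. Driver, B. Hall and T. Kemp. The Brown measure of the free multiplicative Brownian motion. *Probab. Theory Related Fields*, 184, 2022.

## VII. Appendix: Proofs

Bold letters denote elements of a von Neumann algebra with a faithful normal tracial state $\tau$, and $\|\mathbf X\|_2^2=\tau(\mathbf X^*\mathbf X)$. Matrices converge *strongly* to such elements if the normalized trace and the norm of every $*$-polynomial converge. By polynomial approximation, this extends to inverses and square roots of uniformly positive matrices, and to norm limits that are uniform in $n$.

We use five known facts.

**(F1)** Let $G$ be an $n\times n$ matrix of independent $N(0,1/n)$ entries, independent of $\Theta$. Then $(A,BB^\top,G)$ converges strongly to a free triple $(\mathbf A,\mathbf W,\mathbf G)$. Here $\mathbf A$ and $\mathbf G$ are circular with variances $a^2$ and $1$, and $\mathbf W$ is free Poisson with rate $\alpha$ and jump size $a^2$.

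Trace convergence is Voiculescu's theorem [15]. Norm convergence follows from [11], by which a GOE matrix converges strongly jointly with any strongly convergent deterministic family. Apply it with $A,G,B$ as scaled off-diagonal blocks in the first block row of a GOE matrix of size $3n+m$, and with the block matrix units as the deterministic family.

**(F2)** In the polar decomposition $\mathbf A=\mathbf U\mathbf H$, the factor $\mathbf U$ is a Haar unitary and $\mathbf U,\mathbf H,\mathbf W$ are free. Consequently all the elements
$$\mathbf H_j=\mathbf U^{-j}\mathbf H\mathbf U^j,\qquad\mathbf W_j=\mathbf U^{-j}\mathbf W\mathbf U^j,\qquad j\in\mathbb Z,$$
are free. Also, $\mathbf H^2$ is free Poisson with rate one and has trivial kernel [15], [16].

**(F3)** If two free projections have traces $r_1,r_2$, their join has trace $\min(r_1+r_2,1)$. Their sum is invertible if $r_1+r_2>1$ [15].

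**(F4)** Let $\mathbf X$ be positive and invertible, and let $\zeta<0$. The Marchenko–Pastur equations [17] say the following. If $\mathbf X$ is free from $\mathbf H$, then $g=\tau[(\mathbf{HXH}-\zeta)^{-1}]$ satisfies
$$\zeta+1/g=a^2\,\tau[(\mathbf X^{-1}+a^2g)^{-1}].\tag{5}$$
If $\mathbf X$ is free from $\mathbf W$, then $r=\tau[(\mathbf X+\mathbf W-\zeta)^{-1}]$ satisfies
$$r=\tau\Big[\Big(\mathbf X-\zeta+\frac{\alpha a^2}{1+a^2r}\Big)^{-1}\Big].\tag{6}$$
Furthermore, profiles multiply under free multiplicative convolution. The free Poisson law with rate $1+\alpha$ and jump size $a^2$ has profile $a^2(1+\alpha+v)$ [15], [16].

**(F5)** If $\mathbf Y$ is free from $\mathbf G$, then $\mathbf{GY}$ is $R$-diagonal and has spectral radius $\|\mathbf Y\|_2$ [16], [18].

**Lemma 4.** *There is $C=C(a,\alpha)$ such that $\Pr\{P\preceq CI\}\to1$.*

*Proof.* The Gramian $\sum_{j<k}A^jBB^\top(A^\top)^j$ converges strongly to $\mathbf C_k$, where
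$$\mathbf C_1=\mathbf W,\qquad\mathbf C_{k+1}=\mathbf W+\mathbf A\mathbf C_k\mathbf A^*.$$
By induction, $\mathbf C_k$ lies in the algebra of the $\mathbf H_j,\mathbf W_j$ with $j\le0$. Then $\mathbf A\mathbf C_k\mathbf A^*=\mathbf U\mathbf H\mathbf C_k\mathbf H\mathbf U^*$ involves only $j\le-1$, so it is free from $\mathbf W$.

Call the trace of the support projection the rank. Then $\mathbf W$ has rank $\min(\alpha,1)$, and $\mathbf A\mathbf C_k\mathbf A^*$ has the rank of $\mathbf C_k$, since $\mathbf A$ is injective. By (F3), $\mathbf C_k$ has rank $\min(k\alpha,1)$.

Fix $k\ge1/\alpha$. The elements $\mathbf W$ and $\mathbf A\mathbf C_k\mathbf A^*$ dominate positive multiples of spectral projections whose traces sum to more than one. By (F3), $\mathbf C_{k+1}$ is invertible.

So, with probability tending to one, the $(k+1)$-step Gramian is bounded below and $\|\Theta\|$ is bounded above, uniformly in $n$. Steering $x_0$ to zero in $k+1$ steps with minimum input energy then costs at most $C|x_0|^2$. $\square$

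The next lemma deals with the dependence between $P$ and the plant.

**Lemma 5.** *Jointly with the matrices in (F1), $P$ converges strongly to an element $\mathbf P$ satisfying*
$$\mathbf P=1+\mathbf{HZH},\qquad\mathbf Z=\mathbf U^*(\mathbf P^{-1}+\mathbf W)^{-1}\mathbf U.$$
*Moreover, $\mathbf Z$ is free from $\mathbf H$, and $\mathbf P,\mathbf W,\mathbf A\mathbf A^*$ are free.*

*Proof.* Let $P_k$ be the optimal $k$-step cost matrix, obtained by iterating (1) from $P_1=I$. Suppose $P\preceq CI$. An optimal $k$-step trajectory has a time $t<k$ with $|x_t|^2\le C|x_0|^2/k$. Switching to the infinite-horizon optimal input at that time shows that
$$P_k\preceq P\preceq P_k+(C^2/k)I.$$
Each $P_k$ has a strong limit $\mathbf P_k$. By Lemma 4, these converge in norm to a strong limit $\mathbf P$ of $P$.

We have $\mathbf P_{k+1}=1+\mathbf H_0\mathbf Z_k\mathbf H_0$ with $\mathbf Z_k=\mathbf U^*(\mathbf P_k^{-1}+\mathbf W_0)^{-1}\mathbf U$. Let $\mathcal B$ be the von Neumann algebra of the $\mathbf H_j,\mathbf W_j$ with $j\ge1$. If $\mathbf P_k$ lies in the algebra generated by $\mathbf H_0$ and $\mathcal B$, then $\mathbf Z_k\in\mathcal B$, because the conjugation raises every index by one. Hence $\mathbf P_{k+1}$ lies in the same algebra as $\mathbf P_k$.

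Both inclusions pass to the limit. Since $\mathbf W=\mathbf W_0$ and $\mathbf A\mathbf A^*=\mathbf H_{-1}^2$, the claims follow from (F2). $\square$

From now on, $\mu$ is the distribution of $\mathbf P$.

**Lemma 6.** *The function $T(v)=(v-\alpha)(1-1/f_\mu(v))$ maps $(-1,0)$ into itself, and*
$$\Phi\big(T(v),f_\mu(T(v))\big)=(v,f_\mu(v)).\tag{7}$$
*Moreover $f_\mu(v_*)=f_*$, and $T^k(v)\downarrow v_*$ for every $v\in(v_*,0)$.*

*Proof.* Take $v_+\in(-1,0)$. Put $f_+=f_\mu(v_+)$ and $s_+=v_+/[(1+v_+)f_+]$. Apply (5) with $\mathbf X=\mathbf Z$ and $\zeta=1/s_+-1$. Then
$$g=\tau[(\mathbf P-1/s_+)^{-1}]=-v_+/f_+,\qquad\zeta+1/g=f_+-1.$$
Thus $f_+=1+a^2r$, where $r=\tau[(\mathbf P^{-1}+\mathbf W+a^2g)^{-1}]$. Next, (6) with $\mathbf X=\mathbf P^{-1}$ and $\zeta=-a^2g$ gives
$$r=\tau[(\mathbf P^{-1}-s)^{-1}],\qquad s=a^2(v_+-\alpha)/f_+<0.$$
Hence $v:=\psi_\mu(s)=sr$ lies in $(-1,0)$ and equals $T(v_+)$, while $r=(1+v)f_\mu(v)$. This proves (7).

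The first equation of (2) now reads
$$(1+T(v))\,f_\mu(T(v))=(f_\mu(v)-1)/a^2.$$
So $T$ is nondecreasing. Since $1<1/\tau(\mathbf P^{-1})\le f_\mu\le\|\mathbf P\|$, this identity keeps $T$ away from $-1$, and the definition of $T$ keeps it away from $0$. Every orbit is therefore monotone and converges to a fixed point of $T$ in $(-1,0)$. By (7) and the uniqueness in (3), that point is $v_*$, and $f_\mu(v_*)=f_*$. $\square$

The last lemma uses Brownian regularization as in [19], with a regularization parameter that moves with time as in [20].

**Lemma 7.** *Let $\sigma,\eta>0$, and let $G$ be as in (F1). For every deterministic complex $n\times n$ matrix $Y$,*
$$\log|\det(Y+\sigma^{-1/2}G)|^2\ge\log\det(Y^*Y+\eta I)-n\sigma\eta-\Xi,$$
*where $\Xi\ge0$ and $\mathbb E\,\Xi\le C\sqrt n$, with $C$ depending only on $\sigma$ and $\eta$.*

*Proof.* Let $M_t-Y$ have independent real Brownian entries of variance $t/n$, for $0\le t\le1/\sigma$. Put
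$$\omega_t=n^{-1}+\sqrt\eta\,(1-\sigma t),\qquad R=(M_t^*M_t+\omega_t^2I)^{-1},\qquad N=M_tR.$$
By Itô's formula and the identity $\operatorname{tr}(M_tRM_t^*)=n-\omega^2\operatorname{tr}R$, the process $Z_t=-\log\det R$ has drift
$$\frac{(\omega\operatorname{tr}R)^2}n-\frac{\operatorname{Re}\operatorname{tr}(N^\top N)}n-2\sigma\sqrt\eta\;\omega\operatorname{tr}R.$$
We have $|\operatorname{tr}(N^\top N)|\le\operatorname{tr}(N^*N)\le\operatorname{tr}R\le n/\omega^2$. Minimizing over the value of $\omega\operatorname{tr}R$ shows that the drift is at least
$$-n\sigma^2\eta-\frac{\sigma\sqrt\eta}\omega-\frac1{4n\omega^2}.$$
The integral of this bound is $-n\sigma\eta-O(1+\log n)$. The martingale part has quadratic variation at most $\frac4n\int\operatorname{tr}(N^*N)\,dt\le4\int\omega^{-2}dt=O(n)$. Its expected absolute value is thus $O(\sqrt n)$. Also $Z_0\ge\log\det(Y^*Y+\eta I)$.

It remains to remove the final regularization. Let $M=M_{1/\sigma}$, and let $d_j$ be the distance from column $j$ to the span of the other columns. Hadamard's inequality gives
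$$Z_{1/\sigma}-\log|\det M|^2=\log\det\big(I+n^{-2}(M^*M)^{-1}\big)\le\sum_j\log\big(1+(nd_j)^{-2}\big).$$
Condition on the other columns and choose a unit vector $\nu$ orthogonal to them. Then $d_j\ge|\nu^*Me_j|$. Either the real or the imaginary part of $\nu^*Me_j$ is Gaussian with variance at least $1/(2n\sigma)$, so its density is at most $\sqrt{n\sigma/\pi}$. Since $\int_{\mathbb R}\log(1+(nx)^{-2})\,dx=2\pi/n$, the sum has expectation at most $2\sqrt{\pi n\sigma}$. $\square$

***Proof of Theorem 1.*** (i) By Lemma 6, points on the graph of $f_\mu$ over $(v_*,0)$ have backward orbits that converge monotonically to the saddle. So this graph lies in $\Gamma$, and it agrees with $\gamma$ for small $\theta$.

Write $\gamma=(v,f)$. By analyticity, $f(\theta)=f_\mu(v(\theta))$ for as long as $v<0$. On that range $\dot\gamma\ne0$ forces $\dot v>0$. Points of the graph near $v=0$ are mapped by (2) into $v>0$, so $\Gamma$ does reach $v=0$. The convergence statements follow from Lemma 5.

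(ii) By Lemma 5, $\|Q\|\to1+\|\mathbf Y\|$, where
$$\mathbf Y=\mathbf P^{1/2}(\mathbf A\mathbf A^*+\mathbf W)\mathbf P^{1/2}.$$
The middle factor is free Poisson with rate $1+\alpha$ and is free from $\mathbf P$. By (F4), the profile of $\mathbf Y$ is $a^2(1+\alpha+v)f_\mu(v)$.

Put $r(s)=\tau[\mathbf Y(1-s\mathbf Y)^{-1}]$, which is analytic for $s<1/\|\mathbf Y\|$. For small $\theta$, the definition of the profile gives
$$v=\phi\,r(\phi),\qquad a^2(1+v)(1+\alpha+v)f=r(\phi).\tag{8}$$
Let $\theta_1\le\infty$ be the first parameter where $\phi=1/\|\mathbf Y\|$. By analyticity, (8) holds on $[0,\theta_1)$. It expresses $\gamma$ as a smooth function of $\phi$, so $\dot\phi\ne0$ there. Since $v$ increases initially, $\dot\phi>0$.

Along the forward orbit of a point of $\Gamma$ with $v>0$, we have $v\to\infty$, so $\phi$ is positive and tends to zero. Thus $\phi$ cannot increase forever, and $\theta_1<\infty$.

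If $\dot\phi(\theta_1)\ne0$, then (8) would continue $r$ analytically through $1/\|\mathbf Y\|$. This contradicts Pringsheim's theorem, because $r(s)=\sum_k\tau(\mathbf Y^{k+1})s^k$ has nonnegative coefficients and radius of convergence $1/\|\mathbf Y\|$. So $\theta_1$ is the first stationary point, and $\phi_*=1/\|\mathbf Y\|$. $\square$

***Proof of Theorem 2.*** Put
$$v_0=a^{-2}-1,\qquad L(v)=\int_{v_0}^v\log(a^2(1+x))\,dx,\qquad\ell(f)=\log\frac f{f-1}.$$
Then $L(0)=2h$. From (3),
$$f_*\sim\frac{1-a^{-2}}\alpha,\qquad v_*=v_0-\frac1{a^2f_*},\qquad L(v_*)=O(\alpha^2),\qquad-v_*\ell(f_*)=\alpha+O(\alpha^2).$$

*Step 1: an exact identity.* Let $v_+\in(v_*,0)$ and $v=T(v_+)$, with profile values $f_+$ and $f$. Then $0<v_+-v\le\alpha$, and
$$\alpha\log\frac{f_+}{f_*}=L(v)-L(v_*)+\big[v\ell(f_+)-v_*\ell(f_*)\big]+\int_v^{v_+}\log\frac{f_+}{f_\mu(x)}\,dx.\tag{9}$$
Indeed, both sides vanish at $v_+=v_*$. The differential of the right side is
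$$\log\frac{a^2(1+v)f}{f_+-1}\,dv+\Big(v_+-v-\frac v{f_+-1}\Big)\frac{df_+}{f_+},$$
which equals $\alpha\,df_+/f_+$ by (2).

*Step 2: the mean.* Fix a small $\delta>0$. The bracket and the integral in (9) are nonnegative. Hence, for $v\ge v_0+\delta$ and small $\alpha$, we have $f_+\ge e^{c/\alpha}$ with $c=c(\delta)>0$. For such steps, (2) becomes
$$v_+=v+\alpha+O(e^{-c/\alpha}),\qquad\log(f_+/f)=L'(v)+O(e^{-c/\alpha}).$$
By Taylor's formula, the quantity
$$E(v)=\log\frac{f_\mu(v)}{f_*}-1-\frac{L(v)}\alpha+\frac{L'(v)}2$$
changes by $O(\alpha^2)$ in each such step.

Now consider a step contained in $[v_0+\delta,v_0+2\delta]$. There $L'=O(\delta)$. The integral in (9) is at most $\alpha\log(f_+/f)=O(\alpha\delta)$, and the bracket is $\alpha+O(\alpha^2)$. So (9) gives $|E(v_+)|\le C\delta+o(1)$, with $C$ independent of $\delta$.

Every backward orbit starting in $[v_0/2,0)$ arrives at such a step after $O(1/\alpha)$ iterations. Letting first $\alpha\to0$ and then $\delta\to0$ shows that $E\to0$ uniformly on $[v_0/2,0]$. Consequently
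$$\bar p\sim\frac{ef_*}a\,e^{2h/\alpha},\qquad F_\alpha(x):=\frac{f_\mu(\alpha x)}{\bar p}\to a^{2x}$$
locally uniformly for $x\le0$. This proves the first formula.

*Step 3: the edge.* The convex function $s\mapsto\psi_\mu(\alpha s/\bar p)/\alpha$ has inverse $x/[(1+\alpha x)F_\alpha(x)]$. This inverse tends to $xa^{-2x}$, which is an increasing diffeomorphism of $(-\infty,0)$. When convex functions converge to a $C^1$ function, their derivatives converge locally uniformly. Hence $F_\alpha\to a^{2x}$ in $C^1[-3,-1]$.

In the coordinates $x=v/\alpha$ and $F=f/\bar p$, the map (2) is
$$F_+=\frac1{\bar p}+a^2(1+\alpha x)F,\qquad x_+=1+x+\frac x{\bar pF_+-1}.$$
It converges to $(x,F)\mapsto(x+1,a^2F)$ in $C^1$ on compact subsets of $F>0$. Successive images of the arc over $[-3,-1]$ are overlapping arcs of $\Gamma$. So, for any fixed $X$, the piece of $\Gamma$ from $x=-3$ to $x=X$ is a graph that converges to $a^{2x}$ in $C^1$.

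On this piece, $a^2\bar p\,\phi/\alpha\to xa^{-2x}$ in $C^1$. The derivative of the limit vanishes only at $x=1/(2\log a)$, where it changes sign. The first stationary point of $\phi$ has $v>0$ by Theorem 1. Therefore
$$\frac1{\phi_*}\sim\frac{2e\,a^2\log a}\alpha\,\bar p,$$
which gives the second formula. $\square$

***Proof of Theorem 3.*** The estimation error is
$$\Delta=\Theta-\hat\Theta=\sigma^{-1}\Big(a^{-2}\Theta-\sum_kw_kz_k^\top\Big).$$
It is uncorrelated with every $y_k$, hence independent of the data. Its entries are independent $N(0,1/(n\sigma))$. Those of $\hat\Theta$ are independent $N(0,(a^2-1/\sigma)/n)$. Theorem 1 applied to $\hat\Theta$ gives $\frac1n\operatorname{tr}\hat P\to\hat p$.

For any gain $K$ computed from the data, put
$$F=\hat\Theta\begin{bmatrix}I\\K\end{bmatrix},\qquad D=(I+K^\top K)^{1/2},\qquad G=\sqrt\sigma\,\Delta\begin{bmatrix}I\\K\end{bmatrix}D^{-1}.$$
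Since $\begin{bmatrix}I\\K\end{bmatrix}D^{-1}$ has orthonormal columns, $G$ has independent $N(0,1/n)$ entries and is independent of the data. The true closed loop matrix is
$$M=A+BK=F+\sigma^{-1/2}GD.$$

(i) Take $K=\hat K$, and let $\mathbf A,\mathbf W,\mathbf P$ now denote the limits for $\hat\Theta$. Then $F$ and $D$ converge strongly to
$$\mathbf F=\mathbf P^{-1}(\mathbf P^{-1}+\mathbf W)^{-1}\mathbf A,\qquad\mathbf D=(\mathbf P-\mathbf F^*\mathbf P\mathbf F)^{1/2}\succeq1.$$
This Lyapunov relation shows that $\mathbf F$ has spectral radius below one and that $\mathbf P=\sum_k\mathbf F^{*k}\mathbf D^2\mathbf F^k$.

Replacing $\mathbf A$ by $e^{i\vartheta}\mathbf A$ preserves its joint distribution with $\mathbf W$. It leaves $\mathbf P$ and $\mathbf D$ unchanged and multiplies $\mathbf F$ by $e^{i\vartheta}$. Hence $\tau(\mathbf F^{*j}\mathbf D^2\mathbf F^k)=0$ for $j\ne k$. For $|z|\ge1$, the element $\mathbf Y_z=\mathbf D(z-\mathbf F)^{-1}$ therefore satisfies
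$$\|\mathbf Y_z\|_2^2=\sum_k|z|^{-2k-2}\,\tau(\mathbf F^{*k}\mathbf D^2\mathbf F^k)\le\hat p,$$
with equality when $|z|=1$. If $\sigma>\hat p$, then (F5) shows that
$$z-\mathbf M=(1-\sigma^{-1/2}\mathbf G\mathbf Y_z)(z-\mathbf F)$$
is invertible for all $|z|\ge1$. So $\|\mathbf M^k\|<1/2$ for some $k$, and $\|M^k\|<1/2$ with probability tending to one. This proves stability.

The same bound lets us pass to the limit termwise in $J(\hat K)=\frac1n\sum_t\operatorname{tr}\big((M^\top)^tD^2M^t\big)$. By Parseval's identity, the limit is the average over $|z|=1$ of
$$\|\mathbf D(z-\mathbf M)^{-1}\|_2^2=\Big\|\sum_{j\ge0}\sigma^{-j/2}\,\mathbf Y_z(\mathbf G\mathbf Y_z)^j\Big\|_2^2=\sum_{j\ge0}\sigma^{-j}\hat p^{\,j+1}.$$
Here terms with different $j$ are orthogonal by rotation invariance of $\mathbf G$. In each squared norm, the only noncrossing pairing of the factors $\mathbf G^*$ with the factors $\mathbf G$ is the nested one. Summing the series proves (i).

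(ii) By Theorem 1, there is a fixed $\beta$ such that $\hat Q\preceq\beta^2I$ with probability tending to one. On this event, (4) gives, for every $K$,
$$\hat P\preceq D^2+F^\top\hat PF\preceq\beta^2D^2,\qquad\hat P\preceq\beta^2I.$$
For $\delta>0$, put $S=I+\delta\hat P$ and $\eta=\delta+\delta^2\beta^4$. Then $I-S^{-1}\succeq\delta(1-\delta\beta^2)\hat P$. For $|z|=1$ it follows that
$$(zI-S^{-1}F)^*S(zI-S^{-1}F)-(zI-F)^*(zI-F)=\delta\hat P-F^\top(I-S^{-1})F\preceq\eta D^2.\tag{10}$$
Condition on the data and apply Lemma 7 with $Y=(F-zI)D^{-1}$. Using (10),
$$\begin{aligned}\log|\det(zI-M)|^2&\ge\log\det\big[(zI-F)^*(zI-F)+\eta D^2\big]-n\sigma\eta-\Xi_z\\&\ge\log\det S+\log|\det(zI-S^{-1}F)|^2-n\sigma\eta-\Xi_z.\end{aligned}$$
By Jensen's formula, the average of $\log|\det(zI-X)|$ over the unit circle is $\sum_i\log^+|\lambda_i(X)|\ge0$. Also $\log\det S\ge\delta\operatorname{tr}\hat P-n\delta^2\beta^4$. Averaging over $z$ gives
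$$\frac2n\sum_i\log^+|\lambda_i(M)|\ge\delta\Big(\frac{\operatorname{tr}\hat P}n-\sigma\Big)-\delta^2\beta^4(1+\sigma)-\frac{\bar\Xi}n,$$
where $\bar\Xi\ge0$ has conditional expectation at most $C\sqrt n$, uniformly in $K$.

If $\sigma<\hat p$, choose $\delta=(\hat p-\sigma)/[2\beta^4(1+\sigma)]$. The right side then converges in probability to $\delta(\hat p-\sigma)/2>0$, which completes the proof. $\square$
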